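# Grading ponds as memory in impulsive fishery resource transport with a latent variable: an iterated-logarithm law

Claude

*Autonomous unpublished manuscript*

Running title: Grading ponds as memory

**Abstract**

Yoshioka et al. posed the problem of transporting fish between habitats when body weight is observable but the variable driving growth is not. We study how much of the full-information performance can be recovered by operations that use weight alone. The source habitat is divided into $M$ identical ponds. At $J$ equally spaced dates, fish may be graded between ponds by exact weight at no cost, or transported without a cap. We assume that the full-information rule is a nondegenerate threshold in the latent variable. We prove this property for a terminal-biomass objective when the target habitat gives faster growth and the transport cost is small.

Loss is measured against full information in continuous time. It is at least of order $1/\log J$ with one pond, but at most $(\log J)^{O(1)}/J$ with two. For every $M\ge2$ it lies, up to constants, between $\log^{(7M+7)}J/J$ and $(\log^{(M-1)}J)^{56}/J$, where $\log^{(k)}$ is the $k$-fold logarithm. Full information at the same dates loses order $1/J$. Thus no fixed number of ponds comes within a constant factor of full information, and the number needed has order $\log^*J$. The strategies use sets without long arithmetic progressions, and the lower bound uses Gowers's form of Szemerédi's theorem.

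## 1. Introduction

### 1.1 Problem background

The best time to move a fish depends on how fast it is growing, but a manager sees only how much it weighs. Yoshioka et al. [1] modeled this situation by a growth equation with a latent Wright–Fisher driver. They derived necessary optimality conditions under full and partial information, and found similar transported populations in the two cases in a computation for Ayu sweetfish. They gave no bound on the difference, and they proposed problems with more habitats for future study.

Additional habitats change the information structure even when they are biologically identical. If fish are graded between ponds, the pond in which a fish swims records something about its earlier weights. The manager thereby gains a memory without identifying any individual. We ask how many ponds are needed to compensate for the latent variable.

### 1.2 Mathematical background

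The partial-information strategies of [1] are memoryless policies in the sense of Littman [2]. Memoryless rules have been compared with full information in best-choice problems [3], and optimality conditions for control with limited memory are given in [4]. A strategy with $M$ ponds is a time-varying automaton with $M$ states. For independent observations, Cover [5] showed that a fixed number of states suffices for asymptotically error-free testing; see [6] for a survey. Here the automaton must instead detect, within a few dates, that the *derivative* of its input has crossed a threshold. We know of no published rates for this problem.

Several ideas are borrowed. Chandra, Furst and Lipton [7] used progression-free sets for protocols and Ramsey theorems for lower bounds on bounded memory. Iterated-logarithm tradeoffs are known for rounds of communication [8]. Our progression-free sets come from the counting argument of Erdős and Rado [9], and our lower bound combines Gowers's theorem [10] with Varnavides's averaging [11]. The one-pond bound, included for comparison, is an application of Mattila's energy method [12]; compare the pursuit game in [13].

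### 1.3 Objective and contribution

Under the threshold assumption of Section 2.3, and with free and exact grading, we bound the loss from both sides by iterated logarithms whose depth is linear in $M$ (Theorem 1). Two ponds already come within a polylogarithmic factor of full information, while order $\log^*J$ ponds are necessary and sufficient to come within a constant factor.

For the upper bound, a fish stays in a holding pond as long as its weight lies in a moving progression-free set. Its weights nearly form an arithmetic progression, so it can pass only if its growth rate matches the speed of the set. Each further pond lets us repeat this test on an exponentially smaller range of rates.

For the lower bound, we consider the ponds from which a fish near the threshold can be transported within $K$ dates. These sets increase with $K$, so they agree at two of $M+2$ widely separated scales. A fish outside this common set risks a long delay. By Szemerédi's theorem, a fish inside it can be transported much too early.

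Section 4 verifies the assumption for terminal biomass with a small transport cost. We do not verify it for the weight-window objective computed in [1].

## 2. Mathematical model

### 2.1 Stochastic growth dynamics

Following [1], the log-weight $W$ and the latent variable $Z\in[0,1]$ satisfy

$$dW_t=r(1-Z_t)\,dt,\qquad dZ_t=D(1-Z_t)\,dt+\sigma\sqrt{Z_t(1-Z_t)}\,dB_t,\tag{1}$$

with $r,\sigma>0$ and $2D\ge\sigma^2$. Put $X_t=(t,W_t,Z_t)$. The initial density is bounded, is continuous and positive on $(0,\bar W)\times(0,1)$, and vanishes elsewhere, as in [1, (52)]. Given the path of $Z$, the variable $W_t$ is a translate of $W_0$.

### 2.2 Population dynamics in each pond

Fix a horizon $T$ and put $h=T/J$. The source habitat consists of ponds $1,\dots,M$ with common dynamics (1) and common mortality. All fish start in pond 1, and $\dagger$ denotes the target habitat.

A *strategy* is a family of Borel functions $u_j^{pq}(w)\ge0$ with $\sum_q u_j^{pq}=1$, where $1\le p\le M$ and $q\in\{1,\dots,M,\dagger\}$. At time $jh$, the fraction $u_j^{pq}(w)$ of the fish of log-weight $w$ in pond $p$ is sent to $q$. Between these dates each pond follows the Fokker–Planck equation of (1). The case $M=1$ is the partial-information problem of [1] without the cap on the transported fraction.

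For a single fish, a strategy defines a randomized stopping time $\tau$, the time of its transport.

### 2.3 Objective function

Let $g(t,w,z)$ be the expected net benefit of transport at state $(t,w,z)$, including survival and cost. We maximize $\mathbb Eg(X_\tau)$. We assume that $g$ is continuous and that

$$g(X_t)-\int^t f(X_s)\,ds$$

is a martingale from every starting point, for a continuous function $f$. We also assume $g(T,\cdot)\ge0$, and transport all remaining fish at $T$.

The full-information value and the premium for waiting are

$$V=\sup_{\tau\le T}\mathbb Eg(X_\tau),\qquad Y(t,w,z)=\sup_{t\le\tau\le T}\mathbb E_{t,w,z}\int_t^\tau f(X_s)\,ds\ge0,$$

with suprema over all stopping times.

**Assumption 1** *The function $Y$ is continuous. On $[0,T]\times[0,\bar W+rT]$ there is a $\frac12$-Hölder function $b(t,w)$ with values in $[z_-,z_+]\subset(0,1)$, and there are constants $C,\kappa>0$, such that:*

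*(a) for $t<T$, we have $Y=0$ exactly when $z\le b$, and $Y\le C(z-b)_+^2$;*

*(b) for $t\le T/2$, the function $b$ is Lipschitz, $Y\ge\kappa(z-b)_+^2$, and $f\le-\kappa$ on $\{z\le b\}$.*

In words, a fish should be moved once it grows fast enough, and the threshold is nondegenerate. We extend $b$ to the plane by nearest-point projection.

### 2.4 Main results

Let $\rho(J,M)$ be the infimum of $V-\mathbb Eg(X_\tau)$ over strategies. Let $\rho_{\rm full}(J)$ be the infimum over all stopping times with values in $\{h,2h,\dots,T\}$. Define

$$\log^{(0)}x=x,\qquad \log^{(k+1)}x=\max\{1,\ln\log^{(k)}x\},\qquad \log^*x=\min\{k:\log^{(k)}x=1\}.$$

**Theorem 1** *Under Assumption 1 there are constants $C,J_0$ such that, for all $J\ge J_0$ and $M\ge2$,*

$$\frac{\log^{(7M+7)}J}{CJ}\le\rho(J,M)\le\frac{C\,(\log^{(M-1)}J)^{56}}{J}.\tag{2}$$

*Moreover, $1/(CJ)\le\rho_{\rm full}(J)\le C/J$.*

The next statement follows at once.

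**Corollary 1** *Under Assumption 1, $\rho(J,M)/\rho_{\rm full}(J)\to\infty$ for every fixed $M$. For every sufficiently large constant $\Gamma$, the least $M$ with $\rho(J,M)\le\Gamma\rho_{\rm full}(J)$ lies between $\frac17\log^*J-O(1)$ and $\log^*J+1$.*

The second pond cannot be omitted.

**Proposition 1** *Under Assumption 1, $\rho(J,1)\ge1/(C\ln J)$ for $J\ge J_0$.*

## 3. Mathematical analysis

Throughout, $J$ is large. The constant $C$, and the constants implicit in $\lesssim$ and $\gtrsim$, do not depend on $J$ or $M$. In this section time is counted in steps of length $h$, so the dates are $1,\dots,J$. Put

$$d_s=\frac{Z_s-b(sh,W_s)}{\sqrt h},\qquad S(x)=\inf\{s:d_s\le-x\}.$$

### 3.1 Representation of the loss

**Lemma 1** *For each stopping time $\tau\le J$ there is a random variable $\Lambda$ with $V-\mathbb Eg(X_\tau)=\mathbb E\Lambda$ and*

$$\kappa\Big((d_\tau)_+^2\mathbf 1_{\tau\le J/2}+\int_0^{\tau\wedge J/2}\mathbf 1_{d_s<0}\,ds\Big)\le\frac{\Lambda}{h}\le C\Big((d_\tau)_+^2\mathbf 1_{\tau<J}+\int_0^\tau\mathbf 1_{d_s\le0}\,ds\Big).$$

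*In particular $0\le\Lambda\le C$.*

**(Proof of Lemma 1)** The Snell envelope $(g+Y)(X)$ is a martingale minus a continuous increasing process $A$, which is constant on intervals where $Y>0$ [14]. The finite-variation part of $Y(X)$ is $-hf\,ds-dA$. Tanaka's formula for this nonnegative semimartingale gives $dA\le-hf\mathbf 1_{Y=0}\,ds$, with equality in the interior of $\{Y=0\}$. Take $\Lambda=Y(X_\tau)+A_\tau$ and use Assumption 1 and $Y(T,\cdot)=0$. □

**Lemma 2** *Conditionally on the past at any stopping time, the following hold.*

*(i) For $1\le n\le J$, the probability that $d$ or $Z/\sqrt h$ oscillates by more than $y$ in the next $n$ steps is at most $Ce^{-y^2/(Cn)}$.*

*(ii) For $x\ge1$, the remaining time before $S(x)\wedge J$ during which $d\le x$, and the number of such dates, have $L^2$ norm $\lesssim x^2$.*

*(iii) If $1\le n\le\ln J$ and $|d|\le3\sqrt n$, then with probability $\gtrsim1$ we have $d<0$ throughout the second half of the next $n$ steps.*

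**(Proof of Lemma 2)** In $n$ steps the threshold moves by $O(\sqrt{nh})$. The coefficients in (1) are bounded, so the exponential martingale inequality gives (i).

Suppose that $x\sqrt h$ is small and $|d|\le3x$. Then $Z$ lies in a fixed compact subset of $(0,1)$, where a smooth change of variable turns it into a Brownian motion with bounded drift. Hence, with probability $\gtrsim1$, we have $d<-x$ throughout the second half of the next $x^2$ steps. This proves (iii). It also bounds the quantities in (ii) by $x^2+1$ times a geometric variable. If $x\sqrt h$ is not small, then $J\lesssim x^2$ and (ii) is trivial. □

### 3.2 A two-pond test of the growth rate

For $n\ge0$ choose a prime $p\in(2^{n+4},2^{n+5})$ and put $k=2n+12$. A uniformly random subset of $\mathbb Z/p\mathbb Z$ contains a nonconstant $k$-term progression with probability at most $p^22^{-k}<1/4$. It has at least $p/2$ elements with probability $1/2$. We can therefore fix $\mathcal A_n\subset\mathbb Z/p\mathbb Z$ of density at least $1/2$ with no such progression, and regard it as a periodic subset of $\mathbb Z$.

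Fix a large range $H$ and a level $\theta\in[0,H]$, and put $\lambda=\log_2H$. A *trial* starting at date $j$ uses the following random choices, which are common to all fish and independent of their growth:

- an integer $n\ge0$ with $\ell:=2^{-n}H\ge\lambda^4/3$, with probability proportional to $(n+1)^{-3}$;
- uniform variables $a\in[\theta-4\ell,\theta-\ell]$ and $\gamma\in[0,p)$;
- a partition of the weight axis into bins of length $2krh$, with uniform origin.

For a fish in the bin with left endpoint $w_*$, set $z_*=b(jh,w_*)+a\sqrt h$ and

$$\xi_i=\gamma+\frac{r(1-z_*)ih-W_{j+i}}{r\ell h^{3/2}},\qquad 0\le i<k.$$

The fish *passes* if $W_j$ lies in the left half of its bin and every $\xi_i$ lies in $\mathcal A_n+[0,\frac14]$.

One holding pond suffices to carry out a trial. Qualifying fish enter it at date $j$ and return to their own pond at their first failure. They stay in the same bin, so each decision uses only the current weight.

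A *run* consists of $P\ge\lambda^7$ consecutive dates. Independent trials are performed one after another as long as $3\lambda$ dates remain; note that $k\le3\lambda$. A path is *calm* if $d$ oscillates by at most $\lambda^2$ on every subinterval of length $3\lambda$.

**Lemma 3** *Fix a path that is calm during the run.*

*(i) If it passes a trial that starts with $d\le H$, then $d<\theta$ at the end of that trial.*

*(ii) Suppose $y\le\theta-d\le2H$ throughout the run, with $y\ge\lambda^4$. Then it passes some trial with probability at least $1-e^{-\lambda^2/C}$. The expected time until the first pass, or the end of the last trial, is $\lesssim\ln^4(6H/y)$.*

**(Proof of Lemma 3)** The increment $\xi_{i+1}-\xi_i$ is the average of $(Z-z_*)/(\ell\sqrt h)$ over one step. Since $(Z-z_*)/\sqrt h=d-a+O(\sqrt k)$, calmness gives

$$\Big|\xi_{i+1}-\xi_i-\frac{d_j-a}{\ell}\Big|\le\epsilon:=\frac{2\lambda^2}{\ell}\le\frac6{\lambda^2}.\tag{3}$$

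(i) The second differences of the integers $\lfloor\xi_i\rfloor$ are at most $\frac12+2\epsilon<1$ in modulus. These integers therefore form a progression in $\mathcal A_n$, whose difference must be a multiple of $p$. By (3) the difference is at most $2^n+5<p$, so it is nonpositive. Thus $(d_j-a)/\ell\le\frac14+\epsilon$. At the end of the trial, $d\le a+\ell/4+3\lambda^2<\theta$.

(ii) There is an admissible $n$ with $\frac32\ell<\theta-d_j\le3\ell$, and it satisfies $n+1\le\log_2(6H/y)$. Given this $n$, we have $|a-d_j|\le\ell/(32k)$ with probability $\gtrsim1/k$. In that case (3) gives $|\xi_i-\xi_0|\le1/16$ for all $i$. With conditional probability at least $1/32$, the fish is in the left half of its bin and $\xi_0\in\mathcal A_n+[\frac1{16},\frac3{16}]$. It then passes.

Each trial thus succeeds with conditional probability $\gtrsim\ln^{-4}(6H/y)\gtrsim\lambda^{-4}$. There are at least $\lambda^6/4$ trials, which gives the first claim. Trial lengths have bounded mean, so Wald's identity gives the second. □

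### 3.3 The nested strategy

We prove the upper bound in (2). Put $H_0=h^{-1/2}$, so that $|d|<H_0$. Recursively, let $\lambda_i=\log_2H_{i-1}$, let $P_i$ be the power of two in $[\lambda_i^7,2\lambda_i^7)$, and let $H_i=P_i^4$. Stop at the first index $m$ for which $m=M-1$ or $H_m$ is below a large constant. Then $H_i\le H_{i-1}^{1/4}$, so $H_{i+1}$ divides $P_i$. Induction on $H_i\le16(\log_2H_{i-1})^{28}$ gives

$$H_m\lesssim(\log^{(M-1)}J)^{28}.\tag{4}$$

Pond $m+1$ is the holding pond. A *cycle of level $i$* lasts $H_i$ dates and acts on the fish in pond $i$ as follows.

**Algorithm 1**

1. Perform a run of length $P_i$ with $H=H_{i-1}$ and $\theta=0$. Transport the fish that pass.
2. If $i<m$, perform a run of length $P_i$ with $H=H_{i-1}$ and $\theta=H_i/2$. Promote the fish that pass to pond $i+1$.
3. If $i<m$, fill the remaining dates with cycles of level $i+1$, and finally return all fish in ponds $i+1,\dots,m$ to pond $i$. If $i=m$, wait.

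The season begins with a *prelude*: step 1 at level 1, followed by a uniform number in $\{0,\dots,H_1-1\}$ of idle dates. Cycles of level 1 follow until date $J$. Every realization of the random choices is a strategy, so it suffices to bound the loss averaged over these choices.

**Faulty cycles.** Call a cycle of level $i$ *faulty* for a path if one of the following occurs:

- the path is not calm during the cycle, with $\lambda=\lambda_i$;
- $d$ oscillates by more than $H_i/8$ during the cycle;
- one of the cycle's own runs has $\lambda_i^4\le\theta-d\le2H_{i-1}$ throughout, but no trial is passed.

Passing is defined by the path, whether or not the fish takes part. The prelude counts as a cycle of level 1 starting at time 0. By Lemmas 2(i) and 3(ii), a cycle is faulty with conditional probability at most $e^{-\lambda_i^2/C}$.

Let $F_i$ be the event that some faulty cycle of level $i$ starts before $S(H_{i-1})\wedge J$ with $d\le H_{i-1}$. Lemma 2(ii) gives

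$$\mathbb P(F_i)\le CH_{i-1}^2e^{-\lambda_i^2/C}\le H_{i-1}^{-3}.\tag{5}$$

Put $G=\{d_0>-H_1\}$. Note that $\sqrt h\,d_0$ has a bounded density.

**Late transport.** We claim that

$$\mathbb P(G,\ S(x)<\tau)\lesssim x^{-3}\qquad(x\ge H_m).\tag{6}$$

This is trivial for $x\ge H_0$. Otherwise choose $i$ with $H_i\le x<H_{i-1}$, and let $s=S(x/2)$. We discard four events, each of probability $\lesssim x^{-3}$.

First, discard $F_1\cup\dots\cup F_i$. Second, if $x\le8H_1$, discard $\{|d_0|<H_1\}$, whose probability is $\lesssim H_1\sqrt h$. On what remains of $G$, the time $s$ comes after the prelude and $d_s=-x/2$. Third, discard the event that $d$ leaves $(-x,-x/4)$ during $[s,s+5x]$, using Lemma 2(i).

Fourth, discard the event that $[s,s+5x]$ meets a run of some level $l<i$ with $P_l>x$. These runs lie in a set of period $H_l$, whose phase is uniform and independent of $s$. The probability is therefore at most

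$$\sum_{l:\,P_l>x}\frac{2P_l+5x+2}{H_l}\lesssim x^{-3}.$$

Suppose now that $S(x)<\tau$, so that $s+5x<S(x)<J$. We have $P_l>x$ for $l\le i-2$. Among levels below $i$, the interval can thus meet only runs of level $i-1$, and only if $P_{i-1}\le x$. Consequently it contains a whole cycle of level $i$.

Consider the cycles of levels $l=1,\dots,i$ containing this cycle, in that order. Each starts before $S(x)\le S(H_{l-1})$, and inductively starts with $d\le H_{l-1}$. So it is not faulty. It contains a time with $d<0$, and hence $d\le H_l/8$ throughout it.

For $l<i$, its promotion run takes place before $S(x)$, so $3H_l/8\le\theta-d\le2H_{l-1}$ in that run. The fish is therefore promoted, unless it has already been transported. In the transport run of level $i$ we have $x/4\le-d\le x$, so the fish is transported before $S(x)$. This contradiction proves (6).

Split time at $S(H_m),S(2H_m),S(4H_m),\dots$. Lemma 2(ii) and (6) give

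$$\mathbb E\Big[\int_0^\tau\mathbf 1_{d_s\le0}\,ds;\ G\Big]\lesssim H_m^2+\sum_{n\ge0}(2^nH_m)^{-1}\lesssim H_m^2.\tag{7}$$

**Early transport.** Fix $1\le i\le m$. Discard $F_1,\dots,F_i$ and $G\cap\{S(H_{i-1})<\tau\}$. By (5) and (6), their total probability is $\lesssim H_{i-1}^{-3}$.

Suppose that $G$ occurs and the fish is transported before $J$ by a cycle of level $l$. It was promoted in every cycle of lower level containing that cycle. We argue by induction on $l'\le\min(l,i)$. The containing cycle of level $l'$ has $d\le H_{l'-1}$ throughout and is not faulty. If $l'<l$, Lemma 3(i) gives $d<H_{l'}/2$ at promotion, so $d\le H_{l'}$ throughout that cycle.

It follows that $d_\tau\le H_i$ if $l>i$. If $l\le i$, Lemma 3(i) gives $d_\tau<0$. Thus $\mathbb P(G,\tau<J,d_\tau>H_i)\lesssim H_{i-1}^{-3}$, and

$$\mathbb E[(d_\tau)_+^2;\ G,\ \tau<J]\lesssim H_m^2+\sum_{i=1}^mH_{i-1}^{-1}\lesssim H_m^2.\tag{8}$$

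**Fish starting below the threshold.** On $G^c\setminus F_1$ we have $d\le d_0/2$ during the prelude, and the fish is transported in it. By Lemma 3(ii), the contribution to $\mathbb E\Lambda$ is

$$\lesssim h\,\mathbb E\ln^4(12H_0/|d_0|)\lesssim h.$$

The event $F_1$ contributes $O(h^{3/2})$ by (5).

Lemma 1, (7) and (8) now give $\mathbb E\Lambda\lesssim hH_m^2$. By (4), this is the upper bound in (2). Taking $M=\log^*J+1$ also gives $\rho_{\rm full}\lesssim1/J$. □

### 3.4 Estimates for the lower bound

Let $L$ be a Lipschitz constant for $b$ along fish paths, in the original time variable on $[0,T/2]$. Fix $t_0\le T/6$ with $2rt_0\le\bar W/4$ and $z_++2Lt_0<1$. Put $I=[\bar W/2,3\bar W/4]$. Call a date $j$ *central* if $jh\in[t_0,2t_0]$. We write $\mathcal F_j$ for the history including the moves at date $j$.

**Lemma 4** *Let $j$ be central and $1\le x\le\ln J$. On the event $\{d_s\ge x\text{ for all }s\le j\}$, the pair $(W_j,Z_j)$ has density $\gtrsim x\sqrt h$ at points with $w\in I$ and $\frac32x\le(z-b(jh,w))/\sqrt h\le\ln J$.*

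**(Proof of Lemma 4)** Put $\beta=b(jh,w)+x\sqrt h$ and fix a small $\eta>0$. Given $W_j=w$, the event holds whenever

$$Z_s-L(j-s)h\in(\beta,\beta+\eta)\qquad\text{for all }s\le j.$$

This condition concerns $Z$ alone. Given such a path of $Z$, the density of $W_j$ on $I$ is bounded below.

The displayed process, killed on leaving the interval, has smooth uniformly elliptic coefficients and an initial density bounded below. The standard boundary estimate for the Dirichlet heat kernel shows that its density at time $jh\ge t_0$ is $\gtrsim z-\beta$ near $\beta$. Finally, $z-\beta\ge x\sqrt h/2$. □

**Lemma 5** *Let $E_j\in\mathcal F_j$ be events on which $d>0$ on $[0,j]$ and $d_j\le\bar x$, where $\bar x\ge1$. If $\mathbb P(\Lambda\ge\eta\mid\mathcal F_j)\ge q$ on each $E_j$, then*

$$\mathbb E\Lambda\gtrsim\eta\,q^2\,\bar x^{-4}\Big(\sum_j\mathbb P(E_j)\Big)^2.$$

**(Proof of Lemma 5)** By Lemma 2(ii), $\nu=\sum_j\mathbf 1_{E_j}$ satisfies $\mathbb E\nu^2\lesssim\bar x^4$. Now use

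$$q\,\mathbb E\nu\le\mathbb E[\nu;\Lambda\ge\eta]\le\big(\mathbb E\nu^2\,\mathbb P(\Lambda\ge\eta)\big)^{1/2}.\qquad\square$$

As a first application, take any date-valued stopping time. For central $j$ let

$$E_j=\{d\ge1\text{ on }[0,j],\ W_j\in I,\ 2\le d_j\le3\}.$$

Lemma 4 gives $\sum_j\mathbb P(E_j)\gtrsim1$. On $E_j$, if $\tau\le j$ then $\Lambda\ge\kappa h$. Otherwise Lemma 2(iii) gives $\Lambda\ge\kappa h/2$ with probability $\gtrsim1$. Lemma 5 yields

$$\rho(J,M)\ge\rho_{\rm full}(J)\gtrsim1/J.\tag{9}$$

**Gaussian bounds.** Outside any compact subinterval of $(0,1)$, we may replace the coefficients of $Z$ by smooth bounded ones with uniformly positive noise. By Delarue and Menozzi [15, Theorem 1.1], the modified process has, over an elapsed time $t\le T$, a transition density between

$$C^{-1}t^{-2}e^{-CQ}\quad\text{and}\quad Ct^{-2}e^{-Q/C},\qquad Q=\frac{(z'-z)^2}{t}+\frac{(w'-w-r(1-z)t)^2}{t^3}.\tag{10}$$

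**Local coordinates.** Put $n_0=\lfloor h^{-1/2}\rfloor$. Divide $I$ into blocks of length $rn_0h^{3/2}$, discarding a remainder. A *site* consists of a central date $j$ and a block. There are $\asymp h^{-2}$ sites.

For a site whose block has right endpoint $w_*$, put $b_*=b(jh,w_*)$ and

$$\xi_n=\frac{w_*+r(1-b_*)nh-W_{j+n}}{rh^{3/2}},\qquad v_n=\frac{Z_{j+n}-b_*}{\sqrt h}.$$

Then $\dot\xi=v$, and the block corresponds to $0\le\xi_0<n_0$. For fish starting in it, $|v_n-d_{j+n}|\le\frac12$ when $n\le\ln J$.

Suppose $|v|\le2\ln J$. By (10), the one-step law of $(\xi,v)$ is within $e^{-J/C}$ in total variation of a law with density between $C^{-1}e^{-CQ}$ and $Ce^{-Q/C}$, where now

$$Q=(\xi'-\xi-v)^2+(v'-v)^2.$$

The error $e^{-J/C}$ is negligible in all the estimates below.

Fix a strategy and a site, and regard $u_{j+n}^{pq}$ as a function of $\xi_n$. For integers $a$ and $1\le n\le K$, call the move $p\to q$ at step $n$ *$K$-open at $a$* if

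$$\int_{|\xi-a|\le K^2}u_{j+n}^{pq}(\xi)\,d\xi\ge K^{-3}.$$

The *$K$-table* at $a$ lists all such triples $(n,p,q)$. Let $\mathcal P_K(a)$ be the set of ponds from which $\dagger$ can be reached by $K$-open moves at steps $1,\dots,n$, for some $n\le K$. This set increases with $K$.

**Lemma 6** *Let $\max(M,K_*)\le K\le\ln J$, where $K_*$ is a large constant. Let $0\le a<n_0$ and $4\le s\le\ln J$ be integers. Suppose a fish is in pond $p$ after date $j$, with $\xi_0\in[a,a+1)$ and $v_0\in[s,s+1)$.*

*(i) If $p\notin\mathcal P_K(a)$ and $s+1\le\sqrt K$, then $\mathbb P(\Lambda\ge\kappa Kh/2\mid\mathcal F_j)\gtrsim1$.*

*(ii) If $p\in\mathcal P_K(a)$ and the $K$-tables at $a,a+s,\dots,a+Ks$ coincide, then $\mathbb P(\Lambda\ge\kappa s^2h/4\mid\mathcal F_j)\ge e^{-K^6}$.*

**(Proof of Lemma 6)** (i) Outside an event of probability $Ce^{-K/C}$, we have $|v|\le K/2$ for $K$ steps, and hence $|\xi-a|\le K^2$. The conditional density of the next value of $\xi$ is bounded. So the probability of using, within this region, a move that is not open is at most $CK(M+1)K^{-3}\le C/K$.

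Outside these two events the fish is not transported in $K$ steps. By Lemma 2(iii), with probability $\gtrsim1$ it spends the second half of these steps in $\{d<0\}$. For large $K_*$, the claim follows from Lemma 1.

(ii) Choose a chain of moves from $p$ to $\dagger$ that is open at $a$. Its $n$th move is also open at $a+ns$. Require the fish to follow this chain, with

$$|\xi_n-a-ns|\le K^2,\qquad |v_n-s|\le1$$

at each step. Then $Q\le CK^4$, so each step has conditional probability at least $C^{-1}K^{-3}e^{-CK^4}$. The product over at most $K$ steps exceeds $e^{-K^6}$. The fish is then transported with $d\ge s/2$, and Lemma 1 applies. □

### 3.5 Proof of the lower bound

We use the following result of Gowers [10, Theorem 18.2]. Let $0<\delta\le\frac12$ and

$$N\ge2\uparrow2\uparrow\delta^{-1}\uparrow2\uparrow2\uparrow(k+9),$$

where $\uparrow$ denotes exponentiation, associated to the right. Then every subset of $\{1,\dots,N\}$ of density at least $\delta$ contains a $k$-term progression.

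By (9), we may assume that $\log^{(7M+7)}J\ge K_*$. Define

$$K_i=\big\lfloor\log^{(6(M+1-i)+1)}J\big\rfloor,\qquad 0\le i\le M+1.$$

Then $K_0\ge\max(M,\log^{(7M+7)}J)$ and $K_{M+1}\le\ln J$. Also $K_{i+1}\ge\exp^{(6)}(K_i)-1$, where $\exp^{(k)}$ is the $k$-fold exponential.

**Choosing two scales.** For each site and each $a$, the $M+2$ nested sets $\mathcal P_{K_i}(a)\subset\{1,\dots,M\}$ include two equal consecutive terms. Applying the pigeonhole principle twice, we find $K=K_i$ and $K'=K_{i+1}$ with the following property. At a fraction at least $1/(M+1)$ of the sites,

$$\mathcal P_K(a)=\mathcal P_{K'}(a)\tag{11}$$

for at least $n_0/(M+1)$ values of $a\in\{0,\dots,n_0-1\}$. Call these sites *selected*.

There are at most $2^{KM(M+1)}$ different $K$-tables. Each selected site therefore has a set $\mathcal G$ of at least $\delta n_0$ such values with a common table, where $\delta=e^{-K^4}$.

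**Counting progressions.** Put $N=\lceil\exp^{(5)}(K)\rceil$ and $x=N^{10}$. For large $K_*$, Gowers's theorem applies to $N$ with density $\delta/2$ and length $K+1$. Also $N^{23}\le K'\le\ln J$.

Fix an integer $\beta\in[2x,3x)$ and consider the progressions $\{a_0+l\beta:0\le l<N\}$ with $0\le a_0<n_0$. The mean density of $\mathcal G$ in them is at least $\delta-3Nx/n_0\ge3\delta/4$. So $\mathcal G$ has density at least $\delta/2$ in at least $\delta n_0/4$ of them.

Each of these contains a progression $a,a+s,\dots,a+Ks$ in $\mathcal G$, with $a=a_0+l\beta$, $s=l'\beta$ and $l,l'<N$. The quadruple $(a,s,l,l')$ determines $(a_0,\beta)$. Varying $\beta$, we obtain at least $\delta n_0x/(4N^2)$ distinct pairs $(a,s)$ at each selected site. They all satisfy $2x\le s\le3Nx$.

**Estimating the loss.** Let $E_j$ be the event that $d\ge x$ on $[0,j]$ and that $(\xi_0,v_0)\in[a,a+1)\times[s,s+1)$ for one of these pairs, at a selected site with date $j$. This event depends only on the growth path. Each rectangle has area $rh^2$ in the $(w,z)$ plane. Lemma 4 gives

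$$\sum_j\mathbb P(E_j)\gtrsim\frac{h^{-2}}{M+1}\cdot\frac{\delta n_0x}{N^2}\cdot h^2\cdot x\sqrt h\gtrsim\frac{x^2}{N^3}.$$

On $E_j$ there are three cases.

- If the fish has already been transported, then $\Lambda\ge\kappa x^2h$.
- If its pond belongs to $\mathcal P_K(a)$, Lemma 6(ii) applies.
- Otherwise its pond is outside $\mathcal P_{K'}(a)$ by (11), and Lemma 6(i) applies with $K'$.

In every case $\mathbb P(\Lambda\ge\kappa x^2h\mid\mathcal F_j)\ge1/N$. Lemma 5, with $\bar x=4Nx$, yields

$$\mathbb E\Lambda\gtrsim x^2h\cdot N^{-2}(Nx)^{-4}\cdot x^4N^{-6}=N^8h\ge h\log^{(7M+7)}J.$$

This completes the proof of Theorem 1. □

### 3.6 A single pond

**(Proof of Proposition 1)** Write $u_j=u_j^{1\dagger}$. Realize transport as the first date with $\eta_j\le u_j(W_j)$, where the $\eta_j$ are independent uniform variables. We may assume that $\mathbb E\Lambda$ is small.

Let $\mu$ be the law of $(\tau h,W_\tau)$ restricted to $\{W_0\in I,\ \tau h\le t_0\}$. With probability $\gtrsim1$, we have $W_0\in I$ and $Z<z_-$ until $t_0$. Lemma 1 therefore shows that $\mu$ has mass $\gtrsim1$.

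The densities of the $W_j$ are uniformly bounded. So the part of $\mu$ at date $j$ has a density $m_j\lesssim u_j$. Since growth rates are bounded, $\mu$ also gives mass $\lesssim s$ to every square of side $s$.

Let $E$ be the event that $Z$ stays in a fixed compact subinterval of $(z_+,1)$, of positive length, until $t_0$. On $E$, each $W_j$ with $jh\le t_0$ has density $\gtrsim1$ on $[\bar W/2,7\bar W/8]$, which carries the $m_j$. Integrating (10) over the latent coordinates shows that, on $E$, the weights at distinct times $t,t'\le t_0$ have joint density

$$\lesssim|t-t'|^{-1}\mathbf 1_{|w-w'|\le r|t-t'|}.$$

Put $\nu=\sum_j(m_j/u_j)(W_j)\mathbf 1_{\eta_j\le u_j(W_j)}$, with $0/0=0$. Then $\mathbb E[\nu;E]\gtrsim1$, and summation over dyadic scales between $h$ and $T$ gives

$$\mathbb E[\nu^2;E]\lesssim1+\iint_{t\ne t',\ |w-w'|\le r|t-t'|}\frac{d\mu\,d\mu}{|t-t'|}\lesssim\ln J.$$

Hence $\mathbb P(E,\nu>0)\gtrsim1/\ln J$. On this event $\tau h\le t_0$, so $\Lambda\gtrsim1$. □

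## 4. Application

### 4.1 Target problem

We return to the original time variable. As in the example of [1], the source and target share $D$, $\sigma$ and a mortality rate $R>0$. The target has growth rate $r_2>r$. The manager pays $c>0$ per transported fish and receives the terminal biomass in the target. Thus

$$g=e^{-RT}e^w\phi(t,z)-ce^{-Rt},\qquad \phi(t,z)=\mathbb E_z\exp\Big(r_2\int_0^{T-t}(1-Z_s)\,ds\Big).$$

The process $\exp(r_2\int_0^t(1-Z_s)\,ds)\,\phi(t,Z_t)$ is a martingale. The product rule gives

$$f=cRe^{-Rt}-\kappa_0(1-z)e^w\phi(t,z),\qquad \kappa_0=(r_2-r)e^{-RT}.$$

For $c\le1$ we have $g(T,\cdot)\ge0$ on $\{w\ge0\}$.

### 4.2 Verification of the assumption

**Proposition 2** *For all sufficiently small $c>0$, this problem satisfies Assumption 1. Theorem 1, Corollary 1 and Proposition 1 therefore apply to it.*

**(Proof of Proposition 2)** We work on a bounded range of $w\ge0$ containing all weights needed below.

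*Threshold form.* Solutions of (1) started from $z'\ge z$ with the same noise satisfy $Z'\ge Z$ and $\mathbb E(Z'_s-Z_s)=e^{-Ds}(z'-z)$. Hence $\phi\ge1$ is Lipschitz and nonincreasing in $z$, and $f$ and $Y$ are Lipschitz. With equal initial weights we also have $W'\le W$, so

$$f(X'_s)-f(X_s)\ge\kappa_0(Z'_s-Z_s).\tag{12}$$

Thus $Y$ is nondecreasing in $z$.

Let $\mathcal L$ be the generator of $Z$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to 0 on $[0,\frac13]$ and to 1 on $[\frac23,1]$. Suppose that

$$cR(1+T\|\mathcal L\chi\|_\infty)\le\kappa_0/3.$$

Then $\Phi=cR(T-t)\chi(z)$ satisfies $\partial_t\Phi+\mathcal L\Phi+f\le0$, so $Y\le\Phi$. On the other hand, $f>0$ near $z=1$, and $f\le0$ wherever $Y=0$ and $t<T$. Consequently $\{Y=0\}=\{z\le b(t,w)\}$ for $t<T$, with $\frac13\le b\le z_+<1$.

*Regularity of $b$.* We use directional monotonicity, as in the classical obstacle problem [16]. Let $s=T-t>0$ and $x=(t,w,z)$, with $0\le z-b(t,w)\le\eta\sqrt s$ for a small fixed $\eta$. Then $f(x)\lesssim\sqrt s$. We claim that, for a large constant $C_1$,

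$$Y\big(t',w',z+C_1\varepsilon/\sqrt s\big)\ge Y(x),\qquad \varepsilon=|t'-t|+|w'-w|,\tag{13}$$

whenever $\varepsilon$ is small in terms of $s$.

Let $\vartheta$ be the optimal elapsed time from $x$. Use $\vartheta\wedge(s-\varepsilon)\ge\vartheta/2$ from the perturbed point. There are three effects.

First, let $\varsigma$ be the exit time of $Z$ from a fixed compact subinterval of $(0,1)$ containing all these starting values in its interior. After the change of variable that makes the noise constant, the difference of the two solutions obeys a linear equation with bounded coefficient. Thus $Z'-Z\gtrsim C_1\varepsilon/\sqrt s$ until $\varsigma$. Moreover,

$$\mathbb P(\varsigma\le\vartheta)\lesssim\mathbb E(Z_{\varsigma\wedge\vartheta}-z)^2\lesssim\mathbb E(\varsigma\wedge\vartheta),$$

so $\mathbb E\vartheta\lesssim\mathbb E(\varsigma\wedge\vartheta)$. By (12), raising $z$ gains $\gtrsim C_1\varepsilon s^{-1/2}\mathbb E\vartheta$.

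Second, changing $(t,w)$ loses $\lesssim\varepsilon\,\mathbb E\vartheta$.

Third, for elapsed times $u\ge s/2$,

$$\mathbb E[f(X_u);\vartheta>u]\lesssim\sqrt s\,\mathbb P(\vartheta>s/2)+\big(\mathbb E|X_{u\wedge\vartheta}-x|^2\,\mathbb P(\vartheta>s/2)\big)^{1/2}\lesssim s^{-1/2}\mathbb E\vartheta.$$

So the truncation loses $\lesssim\varepsilon s^{-1/2}\mathbb E\vartheta$. Taking $C_1$ large proves (13).

Letting $z\downarrow b(t,w)$ shows that $b$ is locally Lipschitz with constant $C(T-t)^{-1/2}$. It is therefore $\frac12$-Hölder up to $T$, and Lipschitz for $t\le3T/4$.

*Upper growth.* It suffices to consider small $\delta=z-b>0$. If $T-t\le\delta^2$, then $Y\lesssim\delta^2$ directly. Otherwise start at $(t,w,b)$ and stop when $Z$ leaves $(b-\delta,b+\delta)$ or after time $\delta^2$. The upper endpoint is reached with probability $\gtrsim1$. The dynamic programming inequality and Lipschitz continuity give

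$$0=Y(t,w,b)\ge C^{-1}Y(t,w,b+\delta)-C\delta^2.$$

This proves (a).

*Strict cost of delay.* Suppose that $f(t,w,b)=0$ for some $t\le3T/4$. Starting there, we have at elapsed time $u$

$$f(X_u)\ge\kappa_0(Z_u-b)_+-C(Z_u-b)_--Cu.$$

Stop when $Z$ leaves $(b-\delta,b+\Theta\delta)$, or at the horizon. By Brownian scaling and the Green function of an interval, the lower limit of $\delta^{-3}\mathbb E\int f$ as $\delta\to0$ is at least a positive multiple of $\kappa_0\Theta^3/(\Theta+1)-C$. For large $\Theta$ this is positive, contradicting $Y(t,w,b)=0$.

Compactness and monotonicity now give $f\le-\kappa$ for $z\le b+\delta_0$ and $t\le3T/4$, with some $\kappa,\delta_0>0$.

*Lower growth.* For $t\le T/2$ and small $\delta$, start at $(t,w,b+\delta/2)$. Let $\vartheta$ be the smaller of $\delta^2$ and the exit time of $Z$ from $(b+\delta/4,b+3\delta/4)$. Until then $Y>0$ and $f\le-\kappa$. Hence

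$$\mathbb EY(X_\vartheta)\ge\kappa\,\mathbb E\vartheta\gtrsim\delta^2.$$

By (13) and monotonicity, $Y(X_\vartheta)\le Y(t,w,b+\delta)$. Larger $\delta$ follow from monotonicity. After decreasing $\kappa$, this proves (b). □

## 5. Conclusion

Under a nondegenerate threshold assumption, which holds for terminal biomass with a small transport cost, grading by weight can stand in for observation of the latent variable. A second pond reduces the loss from at least order $1/\log J$ to $(\log J)^{O(1)}/J$. The remaining factor is governed by iterated logarithms, and order $\log^*J$ ponds are necessary and sufficient to make it bounded.

These results are asymptotic. The strategies require free handling and very accurate weighing, and the exponent 56 has not been optimized. The gap between the depths $M-1$ and $7M+7$ comes largely from the gap between the known constructions and upper bounds for progression-free sets. Closing it remains open, as does the extension to weight-window objectives and to dates chosen by the manager.

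## References

[1] H. Yoshioka, T. Tanaka, F. Aranishi, M. Tsujimura, Y. Yoshioka. Impulsive fishery resource transporting strategies based on an open-ended stochastic growth model having a latent variable. *Math. Methods Appl. Sci.* 49 (2026), 1626–1652; arXiv preprint, 2021.

[2] M. L. Littman. Memoryless policies: theoretical limitations and practical results. *From Animals to Animats 3*, MIT Press, 1994.

[3] A. Gnedin, M. C. S. Carreira. The memoryless best-choice problem. arXiv:2607.16145.

[4] T. Tottori, T. J. Kobayashi. Memory-limited partially observable stochastic control and its mean-field control approach. *Entropy* 24 (2022), 1599.

[5] T. M. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40 (1969), 828–835.

[6] T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[7] A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. *Proc. STOC*, 1983, 94–99.

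[8] M. Sağlam, G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *Proc. FOCS*, 2013.

[9] P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3) 2 (1952), 417–439.

[10] W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11 (2001), 465–588.

[11] P. Varnavides. On certain sets of positive density. *J. London Math. Soc.* 34 (1959), 358–360.

[12] P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39 (1990), 185–198.

[13] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi, P. Winkler. Hunter, Cauchy rabbit, and optimal Kakeya sets. arXiv:1207.6389.

[14] G. Peskir, A. Shiryaev. *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.

[15] F. Delarue, S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259 (2010), 1577–1630.

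[16] L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.* 4 (1998), 383–402.
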